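# ELIMINATION OF VARIABLES IN CONCAVE MINIMIZATION UNDER LINEAR AND REVERSE CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

This paper deals with concave minimization under reverse convex constraints in which some of the variables are quantified. The problem is

$$\text{Minimize } f(x),\ \text{ subject to } x\in F, \tag{P}$$

where $f:R^n\to R$ is concave and

$$F=\{x\in R^n:\ (Q_1y^1\in R^{p_1})\cdots(Q_ry^r\in R^{p_r})\ \ \Phi(x,y^1,\dots,y^r)\}. \tag{1}$$

Each $Q_j$ is $\exists$ or $\forall$, and $\Phi$ is formed with "and" and "or" from $m$ conditions

$$(x,y^1,\dots,y^r)\notin G_i\qquad(i=1,\dots,m),$$

the sets $G_i$ being convex. We speak of the *open case* when all the $G_i$ are open. This is so for constraints $g_i\ge 0$ with $g_i$ finite and jointly convex in all the variables, and in particular for linear constraints. Sets of the form (1) describe decisions taken in stages: a universal variable is a disturbance, and an existential variable is a response to the disturbances already observed.

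Without quantifiers, much is known. Hillestad and Jacobsen ([8], [9]; see also [7], Theorem 18) showed that a polytope with one or several open convex sets removed has a polytope as its convex hull. Tuy [14] proved that the closed convex hull $\overline{\mathrm{co}}\,(D\setminus G)$ is a polyhedron when $D$ is a polyhedron without lines and $G$ is one open convex set. He also gave a finite algorithm, under a condition on the recession directions. Sen and Sherali [13] obtained a polyhedral closed hull for several nondifferentiable constraints and unbounded regions, under fairly general hypotheses. The reduction of reverse convex programs to convex subproblems goes back to Ueing [15]. More recently, Keller and Perles [10] studied the local structure of complements of finite unions of arbitrary convex sets. When the $G_i$ are polyhedral, variables can be removed by Fourier–Motzkin elimination; see [2] for the sets so obtained.

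These hull theorems do not reach (1), because convexification does not commute with a universal quantifier. For instance, the convex hull of $\{(x,y):|x-y|\ge1\}$ is the whole plane, although no $x$ satisfies the inequality for all $y$. We shall therefore work with the constraints themselves, and show that Fourier–Motzkin elimination extends to them. The results are as follows.

(a) For arbitrary convex sets $G_i$, the set (1) is the complement of a finite union of convex sets in $R^n$. Its closed convex hull is a polyhedron, and even its convex hull is described by a finite Boolean combination of linear inequalities. No boundedness, openness or recession condition is needed (Propositions 1 and 2).

(b) In the open case the new convex sets can be taken open, and (P) has an optimal solution whenever its value is finite. For a fixed total number of variables, the hull then has only polynomially many vertices in $m$ (Corollaries 1 and 2).

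(c) In the open case, eliminating a fixed number $p$ of existential variables from a conjunction of $m$ constraints requires $\exp\Theta(m^p\log m)$ constraints in the worst case. The upper bound does not depend on $n$, and the lower bound holds already for $n=4$ (Propositions 4 and 5).

(d) For constraints $g_i\ge0$ as above, and a fixed total number of variables, (P) is solved by polynomially many exact solutions of convex programs together with finitely many combinatorial operations (Proposition 6).

Section 1 contains the proof of (a). In Section 2 we eliminate a whole block of variables at once, which gives (b) and the upper bound in (c). The lower bound is proved in Section 3. Section 4 describes the algorithm, and Section 5 works out a planar example. Standard facts of convex analysis are used as in [12].

## 1. BASIC PROPERTIES

Let $\mathcal R$ be the class of sets, in any Euclidean space, whose complement is a finite union of convex sets. It contains all polyhedra. For $G\subset R^n\times R^p$ we write $G(x)=\{y:(x,y)\in G\}$ for the fibre over $x$, and $\pi$ for the projection $(x,y)\mapsto x$.

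**PROPOSITION 1.** *The class $\mathcal R$ is closed under finite intersections, unions and products, under inverse images and images by affine maps, and under both quantifiers. In particular, every set of the form (1) belongs to $\mathcal R$.*

*Proof.* Intersections and inverse images are immediate, and products follow from them. For unions, note that $(\bigcup_i G_i)\cap(\bigcup_j G'_j)=\bigcup_{i,j}(G_i\cap G'_j)$.

Let $E$ be the complement of $G_1\cup\dots\cup G_m$ in $R^n\times R^p$. The complement of $\{x:\forall y\ (x,y)\in E\}$ is $\bigcup_i\pi(G_i)$, which settles the universal quantifier.

For the existential quantifier we may take $p=1$, and must show that

$$X=R^n\setminus\pi(E)=\{x:\ G_1(x)\cup\dots\cup G_m(x)=R\}$$

is a finite union of convex sets. Consider a sequence $w=(i_0,j_1,i_1,\dots,j_k,i_k)$ of indices from $\{1,\dots,m\}$, with $1\le k\le 2m+1$. Let $X_w$ be the set of those $x$ for which there exist real numbers $t_1<\dots<t_k$ with

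$$t_l\in G_{j_l}(x)\quad(1\le l\le k),\qquad (t_l,t_{l+1})\subset G_{i_l}(x)\quad(0\le l\le k), \tag{2}$$

where $t_0=-\infty$ and $t_{k+1}=+\infty$. Plainly $X_w\subset X$.

Conversely, given $x\in X$, let $t_1<\dots<t_k$ list the number $0$ and the finite endpoints of the nonempty intervals $G_i(x)$. Each $(t_l,t_{l+1})$ meets some $G_i(x)$ and contains no endpoint of it, hence lies in it. Thus (2) holds for some $w$, and $X=\bigcup_wX_w$.

To see that $X_w$ is convex, let $(x,t)$ and $(x',t')$ satisfy (2), and put $(\bar x,\bar t)=\lambda(x,t)+(1-\lambda)(x',t')$ with $0<\lambda<1$. Then $\bar t$ is strictly increasing, and

$$(\bar t_l,\bar t_{l+1})=\lambda(t_l,t_{l+1})+(1-\lambda)(t'_l,t'_{l+1})\qquad(0\le l\le k).$$

Since $\lambda G_i(x)+(1-\lambda)G_i(x')\subset G_i(\bar x)$, the pair $(\bar x,\bar t)$ satisfies (2).

Finally, the image of $E\in\mathcal R$ under an affine map $L$ is a projection of $\{(z,x):z=Lx,\ x\in E\}$, and this set belongs to $\mathcal R$. //

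A set is called *semilinear* if it is a finite union of solution sets of finite systems of weak and strict linear inequalities.

**PROPOSITION 2.** *If $F\in\mathcal R$, and in particular if $F$ has the form (1), then $\mathrm{co}\,F$ is semilinear and $\overline{\mathrm{co}}\,F$ is a polyhedron.*

*Proof.* Let $F=R^n\setminus\bigcup_iG_i$ and $C=\{(\lambda x,\lambda):x\in F,\ \lambda>0\}$. The complement of $C$ is the union of the halfspace $\lambda\le0$ and the convex cones $\{(\lambda x,\lambda):x\in G_i,\ \lambda>0\}$. Hence $C\cup\{0\}\in\mathcal R$. The vector sum of $n+1$ copies of $C\cup\{0\}$ is a linear image of a product, so it belongs to $\mathcal R$ as well. By Carathéodory's theorem its section at $\lambda=1$ is $\mathrm{co}\,F$. Therefore $\mathrm{co}\,F\in\mathcal R$.

It remains to show that a nonempty convex set $K\in\mathcal R$ is semilinear and has a polyhedral closure. We use induction on $\dim K$, the case of a point being trivial. After passing to the affine hull, we may suppose that $K$ has interior points. Write its complement as a finite union of nonempty convex sets $G'_i$. By separation there are closed halfspaces $H_i\supset K$ whose interiors miss the corresponding $G'_i$. The polyhedron $P=\bigcap_iH_i$ satisfies

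$$\mathrm{int}\,P\subset K\subset P.$$

Thus the closure of $K$ is $P$. Moreover, $K$ is the union of $\mathrm{int}\,P$ and the sets $K\cap\partial H_i$. The latter are convex members of $\mathcal R$ of smaller dimension, hence semilinear. //

*Remark 1.* Convexity in each block of variables separately would not suffice. The condition "for every $y$, either $|y|^2\ge1$ or $\langle x,y\rangle\le1$" defines the Euclidean unit ball.

*Remark 2.* If $F\in\mathcal R$ and $f$ is finite and jointly concave, then the value function $\varphi(u)=\inf\{f(u,x):(u,x)\in F\}$ is the maximum of finitely many concave functions with values in $[-\infty,+\infty]$. Indeed, by Proposition 1, the pairs $(u,t)$ for which no feasible $x$ has $f(u,x)\le t$ form a finite union of convex sets $C_k$, and $\varphi(u)=\max_k\sup\{t:(u,t)\in C_k\}$.

## 2. ELIMINATING A BLOCK OF VARIABLES

Repeated use of (2) costs an exponential for each variable, and it does not show that openness is preserved. In the open case both defects can be removed by means of a criterion for covering a simplex.

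For $y\in R^p$ and $T>0$ put

$$h_0(y)=-(y_1+\dots+y_p),\qquad h_j(y)=y_j\quad(j=1,\dots,p),$$

$$H_j(T)=\{y:h_j(y)>T\},\qquad \Delta_T=R^p\setminus\bigcup_{j=0}^pH_j(T).$$

The simplices $\Delta_T$ increase to $R^p$.

Let $\Lambda$ be the disjoint union of the index sets $\{1,\dots,m\}$ and $\{0,\dots,p\}$. A subset of $\Lambda$ is written as a pair $\sigma=(I,J)$. Its boundary $\partial\sigma$ is the formal sum, modulo 2, of the sets obtained by deleting one element. Put $\sigma_0=(\emptyset,\{0,\dots,p\})$. We call a collection $\Gamma$ of $(p+1)$-element subsets of $\Lambda$ a *certificate* if

$$\sum_{\sigma\in\Gamma}\partial\sigma=\partial\sigma_0\pmod 2.$$

This notion depends only on $m$ and $p$.

The *nerve* of a finite family of sets is the simplicial complex of subfamilies with a common point. We use the nerve theorem in the following form ([5], Lemma 3.4). For a finite family of open convex sets and a subfamily, each nerve is homotopy equivalent to the corresponding union, and the equivalences can be chosen to commute, in homology, with the two inclusions. Homological tests of the following kind are known from work on coverage [6] and on holes in unions of convex sets [1].

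**PROPOSITION 3.** *Open convex sets $U_1,\dots,U_m\subset R^p$ cover $\Delta_T$ if and only if the nerve of the family $U_1,\dots,U_m,H_0(T),\dots,H_p(T)$ contains a certificate.*

*Proof.* Any $p$ of the halfspaces $H_j(T)$ have a common point. All $p+1$ do not, since $\sum h_j=0$. Their nerve is therefore the boundary complex of $\sigma_0$, whose reduced homology $\tilde H_{p-1}$ modulo 2 is generated by $\partial\sigma_0$. The full nerve contains a certificate exactly when this cycle bounds in it. Let $U$ be the union of the full family. By the nerve theorem, the condition says that the map

$$\tilde H_{p-1}(R^p\setminus\Delta_T)\to\tilde H_{p-1}(U) \tag{3}$$

is zero.

If $\Delta_T$ is covered, then $U=R^p$ and (3) is zero. If a point $a\in\Delta_T$ is uncovered, then $R^p\setminus\Delta_T\subset U\subset R^p\setminus\{a\}$. The first and last of these spaces deformation retract radially onto the same large sphere about $a$. So the composite inclusion induces an isomorphism of nonzero groups, and (3) is not zero. //

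Now let $G_1,\dots,G_m\subset R^n\times R^p$ be open and convex. Write $G_I=\bigcap_{i\in I}G_i$, with $G_\emptyset$ the whole space. For any $\sigma=(I,J)$ define

$$A_\sigma=A_{I,J}=\Big\{x:\ G_I(x)\cap\bigcap_{j\in J}H_j(T)\ne\emptyset\ \text{ for every }T>0\Big\}.$$

In particular $A_{I,\emptyset}=\pi(G_I)$.

**PROPOSITION 4.** *Let $E$ be the complement of the union of the open convex sets $G_1,\dots,G_m$. Then each $A_{I,J}$ is either empty or equal to $\pi(G_I)$, and*

$$R^n\setminus\pi(E)=\bigcup_\Gamma\ \bigcap_{\sigma\in\Gamma}A_\sigma, \tag{4}$$

*where $\Gamma$ runs over the certificates that are minimal under inclusion. Consequently $\pi(E)$ is the complement of a union of at most*

$$\left(\frac{e(m+p+1)}{p+1}\right)^{\binom{m+p}{p}} \tag{5}$$

*open convex sets.*

*Proof.* Clearly $A_{I,J}\subset\pi(G_I)$. Suppose $x^0\in A_{I,J}$ and $x\in\pi(G_I)$. As $\pi(G_I)$ is open, we can write $x=\lambda x^0+(1-\lambda)x^1$ with $0<\lambda<1$ and $(x^1,y^1)\in G_I$ for some $y^1$. Then

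$$G_I(x)\supset\lambda G_I(x^0)+(1-\lambda)y^1.$$

The forms $h_j$, $j\in J$, are simultaneously as large as we please on $G_I(x^0)$, hence also on $G_I(x)$. Thus $x\in A_{I,J}$. This proves the first assertion, and shows that every $A_\sigma$ is open and convex.

Fix $x$, and let $N_T$ be the nerve of the sets $G_i(x)$ and $H_j(T)$. These finite complexes decrease as $T$ grows, so they are eventually constant. The final complex consists of the $\sigma$ with $x\in A_\sigma$. Now $x\notin\pi(E)$ means that the fibres $G_i(x)$ cover every $\Delta_T$. By Proposition 3 this means that every $N_T$ contains a certificate, or equivalently that the final complex does. Every certificate contains a minimal one, so (4) follows.

It remains to count minimal certificates. There are $L=\binom{m+p+1}{p+1}$ subsets of $\Lambda$ with $p+1$ elements. Their boundaries span a space of dimension $\rho=\binom{m+p}{p}$, a basis being given by the subsets that contain one fixed element. The boundaries of the members of a minimal certificate $\Gamma$ are linearly independent, since a subcollection summing to zero could be deleted. Hence $\Gamma$ extends to a collection of $\rho$ subsets whose boundaries form a basis. Expanding $\partial\sigma_0$ in that basis recovers $\Gamma$. The number of minimal certificates is thus at most $\binom L\rho\le(eL/\rho)^\rho$, which is (5). //

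Although (4) has many terms, they are made from few sets. Say that $W$ is *generated* by a finite family if it is a union of intersections of members of the family. The empty set and the whole space are allowed.

**COROLLARY 1.** *In the open case, the complement of the set (1) is generated by at most*

$$M=m^{(p_1+1)\cdots(p_r+1)}$$

*open convex sets. In particular it is a finite union of open convex sets, and $F$ is closed.*

*Proof.* The set where $\Phi$ fails is generated by $G_1,\dots,G_m$, and taking complements interchanges the two quantifiers. So it suffices to prove the following statement and apply it $r$ times. If $W\subset R^n\times R^p$ is generated by open convex sets $G_1,\dots,G_m$, then both $\pi(W)$ and $\{x:W(x)=R^p\}$ are generated by the sets

$$\pi(G_I),\qquad 1\le|I|\le p+1, \tag{6}$$

of which there are at most $m^{p+1}$.

Write $W=G_{I_1}\cup\dots\cup G_{I_q}$. Then $\pi(W)=\bigcup_kA_{I_k,\emptyset}$. Formula (4), applied to the $q$ sets $G_{I_k}$, expresses $\{x:W(x)=R^p\}$ as a union of intersections of sets $A_{I,J}$, each $I$ being a union of some of the $I_k$. Helly's theorem in $R^p$, applied for each $x$ and $T$, gives

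$$A_{I,J}=\bigcap\{A_{I',J'}:\ I'\subset I,\ J'\subset J,\ |I'|+|J'|\le p+1\}. \tag{7}$$

By Proposition 4, every set on the right is empty, the whole space, or one of the sets (6). //

The exponent is the same product of block sizes that occurs in quantifier elimination for polynomial inequalities [3]. Here convexity takes the place of a bound on the degree.

The count in the next corollary adapts the basic solutions of [8] and [15] to the generators just obtained.

**COROLLARY 2.** *In the open case, (P) has an optimal solution whenever $F\neq\emptyset$ and $f$ is bounded below on $F$. Every vertex of $\overline{\mathrm{co}}\,F$ belongs to $F$, and there are at most $\binom Mn$ vertices.*

*Proof.* The set $\{(t,x):t<f(x)\}$ is open and convex. Hence

$$E_0=\{t\in R:\ \exists x\in F,\ f(x)\le t\} \tag{8}$$

is again a set of the form (1) in the open case. It is closed by Corollary 1, which proves the first assertion. Applying that assertion to a linear function minimized over the hull only at a given vertex, we see that the vertex lies in $F$.

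Let $W_1,\dots,W_M$ be open convex sets generating the complement of $F$, and let $v$ be a vertex. For each $i$ in $I=\{i:v\in\partial W_i\}$ choose $a_i$ with $\langle a_i,x-v\rangle>0$ on $W_i$. If $\langle a_i,d\rangle\le0$ for all $i\in I$, then for small $\varepsilon>0$ every $W_i$ containing $v+\varepsilon d$ also contains $v$. Hence $v+\varepsilon d\in F$. By Farkas' lemma, the outer normal cone of the hull at $v$ lies in $\mathrm{cone}\{a_i:i\in I\}$.

Choose $c$ in the interior of the normal cone and outside every subspace spanned by fewer than $n$ of the $a_i$. By Carathéodory's theorem, $c\in\mathrm{cone}\{a_i:i\in B\}$ for some $B\subset I$ with $|B|=n$. The function $\langle c,x-v\rangle$ is nonnegative on $\bigcap_{i\in B}\overline{W_i}$ and negative on $F\setminus\{v\}$. Therefore $F\cap\bigcap_{i\in B}\overline{W_i}=\{v\}$, so $B$ determines $v$. //

*Remark 3.* Let $F=D\setminus(G_1\cup\dots\cup G_k)$, where $D$ is a polyhedron without lines and the $G_i$ are open and convex. Tuy's argument by sections [14] then locates the generators of the hull. Through $x\in F$ draw $k$ hyperplanes missing the respective $G_i$. They cut from $D$ a polyhedron $S\subset F$, each $j$-dimensional face of which lies in a face of $D$ of dimension at most $j+k$. If $x$ is a vertex of the hull, it is a vertex of $S$, so it lies on a face of $D$ of dimension at most $k$. In general $S$ is generated by its vertices and the directions of its unbounded edges. Hence

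$$\overline{\mathrm{co}}\,F=\mathrm{co}\,U+\mathrm{cone}\,V,$$

where $U$ and $V$ collect the vertices and extreme directions of the polyhedra $\overline{\mathrm{co}}\,(F\cap D')$, for the faces $D'$ of $D$ of dimension at most $k+1$. For $k=1$ these are the edges and two-dimensional faces of [14].

## 3. THE NUMBER OF CONSTRAINTS AFTER ELIMINATION

Let $N(m,p)$ be the least number with the following property: for every $n$ and every $m$ open convex sets in $R^n\times R^p$, the set $R^n\setminus\pi(E)$ of Proposition 4 is a union of at most $N(m,p)$ open convex sets. We show that the logarithm of (5) has the right order.

**PROPOSITION 5.** *Let $p\ge1$, $s\ge2$ and $m=(2p-1)s+2p$. There are $m$ open convex sets in $R^4\times R^p$ for which $R^4\setminus\pi(E)$ is not a union of fewer than $(s!)^{s^{p-1}}$ convex sets, open or not. Consequently, for fixed $p$ and $m\to\infty$,*

$$\log N(m,p)=\Theta(m^p\log m).$$

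The induction below places independent configurations on different facets of a polyhedron. This idea is taken from Bukh and Jeffs ([4], Proposition 4), who showed that the number of nerves of $m$ convex sets in $R^p$ is $\exp\Theta(m^p\log m)$. Having many different nerves is not enough for our purpose: we need coverings that fail as soon as two of them are averaged. The last step is the usual midpoint argument (see, e.g., [11]).

*Proof.* Let $B\subset R^p$ be a box. Consider a finite family of $k$-tuples $(C^\omega_1,\dots,C^\omega_k)$, $\omega\in\Omega$, of convex sets, possibly empty. Call the family *separated* if every tuple covers $B$, while for any $\omega\ne\eta$ some point of $B$, called a *witness*, lies in none of the sets

$$\tfrac12(C_i^\omega+C_i^\eta),\qquad i=1,\dots,k. \tag{9}$$

We first construct, by induction on $p$, a separated family of compact convex subsets of a box with $k=(2p-1)s$ and $|\Omega|=(s!)^{s^{p-1}}$.

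I. For $p=1$ take $B=[0,s]$. Let $\Omega$ be the set of permutations of $1,\dots,s$, and put $C_i^\omega=[\omega(i)-1,\omega(i)]$. The sets (9) are $s$ intervals of length one. They can cover $B$ only by tiling it, that is, only if the vector $(\omega+\eta)/2$ is again a permutation. This is impossible for $\omega\ne\eta$, because all permutation vectors have the same Euclidean norm.

II. Let $p\ge2$, and let a family indexed by $\Omega'$ be given for a box $B'\subset R^{p-1}$. Use coordinates $(u,v,w)\in R\times R\times R^{p-2}$. For $j=1,\dots,s$ let $\ell_j$ be the affine function that agrees with $u^2$ at $u=2j-1$ and $u=2j$. Put

$$B=[1,2s]\times[1,4s^2]\times[0,1]^{p-2},\qquad K=\{(u,v,w):v\ge\ell_j(u)\text{ for all }j\},$$

$$S_j=\{(u,v,w)\in B:\ 2j-1\le u\le2j,\ v=\ell_j(u)\}.$$

On $[2j-1,2j]$ we have $\ell_j(u)\ge u^2>\ell_l(u)$ for $l\ne j$. Hence all the $S_j$ lie in $K$, and the hyperplane $\Pi_j=\{v=\ell_j(u)\}$ supports $K$, contains $S_j$, and misses the other $S_l$. Choose an affine bijection $\phi_j:R^{p-1}\to\Pi_j$ with $\phi_j(B')=S_j$. For $\omega=(\omega_1,\dots,\omega_s)\in\Omega=(\Omega')^s$ define

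$$C_i^\omega=\mathrm{co}\bigcup_{j=1}^s\phi_j(C_i^{\omega_j}),\qquad i=1,\dots,(2p-3)s.$$

These compact sets cover every $S_j$. Since $\Pi_j$ supports $K$,

$$\Pi_j\cap\tfrac12(C_i^\omega+C_i^\eta)=\phi_j\big(\tfrac12(C_i^{\omega_j}+C_i^{\eta_j})\big). \tag{10}$$

Append to every tuple the same $2s$ open convex sets: the interior of $K$, the $s$ halfspaces $v<\ell_j(u)$, and the $s-1$ slabs $2j<u<2j+1$, $1\le j<s$. They cover $B\setminus\bigcup S_j$ and miss every $S_j$. If $\omega_j\ne\eta_j$, then by (10) the image under $\phi_j$ of a witness for $\omega_j,\eta_j$ is a witness for $\omega,\eta$. So the new family is separated, and it has the required size.

To make all its sets compact, fix one witness for each pair. Replace the compact sets by their open $\varepsilon$-neighbourhoods. For small $\varepsilon$ the finitely many witnesses remain witnesses. Each tuple is now an open cover of the compact box $B$. Shrink it to a cover by compact subsets of $B$, and take their convex hulls. Each hull lies in the open convex set it replaces, so the witnesses are preserved. This completes the induction.

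III. Choose distinct real numbers $\tau_\omega$ and put $e_\omega=(\tau_\omega,\tau_\omega^2,\tau_\omega^3,\tau_\omega^4)$. For $\omega\neq\eta$, the polynomial $(\tau-\tau_\omega)^2(\tau-\tau_\eta)^2$ defines an affine function on $R^4$ that vanishes at $e_\omega,e_\eta$ and is positive at the other chosen points. Hence $\frac12(e_\omega+e_\eta)$ has only one expression as a convex combination of the chosen points. It follows that the fibre over this midpoint of the compact convex set

$$K_i=\mathrm{co}\bigcup_{\omega\in\Omega}\big(\{e_\omega\}\times C_i^\omega\big)$$

is the set (9). Thus, if $y_{\omega\eta}$ is a witness, the point $(\frac12(e_\omega+e_\eta),y_{\omega\eta})$ lies in no $K_i$.

Let $G_1,\dots,G_k$ be open convex neighbourhoods of $K_1,\dots,K_k$ that still miss these finitely many points. Add the $2p$ open halfspaces whose union is $R^4\times(R^p\setminus B)$. This gives $m$ sets in all. Their fibres over each $e_\omega$ cover $R^p$, so $e_\omega\notin\pi(E)$. On the other hand, the midpoint of any two distinct points $e_\omega,e_\eta$ belongs to $\pi(E)$. A convex subset of $R^4\setminus\pi(E)$ therefore contains at most one $e_\omega$, which proves the first assertion.

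The second follows from the first and from (5), since $N(m,p)$ is nondecreasing in $m$. //

*Remark 4.* For $s=2$ we obtain $6p-2$ reverse convex constraints whose projection to $R^4$ needs at least $2^{2^{p-1}}$ such constraints. Auxiliary variables thus describe no new sets, but they can shorten a description by a doubly exponential factor.

*Remark 5.* For one block, the exponent $p+1$ in Corollary 1 is also best possible. The grid $\{1,\dots,s\}^{p+1}$ is the complement of $(p+1)(s+1)$ open slabs and halfspaces. Its generic projection to a line has $s^{p+1}$ points, and each must be an endpoint of a generating interval. We make no claim of sharpness for several blocks or for the vertex bound in Corollary 2.

## 4. ALGORITHM

Suppose that $G_i=\{g_i<0\}$, with $g_i$ finite and convex. By *solving a convex program* we mean the following operation. Given finitely many strict convex inequalities and a linear function, decide whether the system has a solution. If it does, produce one, together with the exact supremum of the function, possibly $+\infty$.

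We first describe a procedure that computes a set $E\subset R$ of the form (1). It maintains a list of open convex sets, each stored as the projection of the solution set of a system of strict convex inequalities. It also maintains an expression in unions and intersections of these sets. At the start, the list is $G_1,\dots,G_m$ and the expression describes the set where $\Phi$ fails. We keep the notation $G_I$ for intersections of members of the current list.

*Step 1.* If no quantifier remains, go to Step 3. Otherwise let $y\in R^p$ be the innermost block and $\xi$ the remaining variables. For each $I$ with $1\le|I|\le p+1$, form a system for $\pi(G_I)$ by joining the systems of the members of $I$, with separate copies of their auxiliary variables. Look for a point $\xi^I\in\pi(G_I)$. If there is none, all the $A_{I,J}$ are empty. Otherwise, for each nonempty $J$ with $|I|+|J|\le p+1$, compute

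$$\sup\{\tau:\ (\xi^I,y)\in G_I,\ \ h_j(y)>\tau\ \ (j\in J)\}. \tag{11}$$

Record $A_{I,J}=\pi(G_I)$ if this value is $+\infty$, and $A_{I,J}=\emptyset$ if not. The set $A_{\emptyset,J}$ is empty for $J=\{0,\dots,p\}$ and is the whole space otherwise.

*Step 2.* Apply to the expression the quantifier opposite to that of $y$, using (4) and (7) as in the proof of Corollary 1. Replace the list by the sets (6), delete the block, and return to Step 1.

*Step 3.* Every member of the list is now an open interval, possibly empty. Find its endpoints by solving two convex programs. Evaluate the expression, and return its complement $E$.

**Algorithm.** Apply the procedure to the set $E_0$ in (8). If $E_0=\emptyset$, stop: (P) is infeasible. If $E_0=R$, stop: $f$ is unbounded below on $F$. Otherwise $E_0=[t^*,+\infty)$. For $k=1,\dots,n$ in turn, apply the procedure to

$$E_k=\{x_k:\ \exists\,x_{k+1},\dots,x_n\ \text{ such that } x=(\bar x_1,\dots,\bar x_{k-1},x_k,\dots,x_n)\in F,\ f(x)\le t^*\},$$

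and choose $\bar x_k\in E_k$. Return $\bar x$.

**PROPOSITION 6.** *Let $f$ be finite and concave, let the $g_i$ be finite and convex, and put $\kappa=(n+1)(p_1+1)\cdots(p_r+1)$. The Algorithm finds an optimal solution of (P), or correctly reports infeasibility or unboundedness. It solves $O(m^\kappa)$ convex programs, each with at most $\kappa$ inequalities. The implied constant depends only on $n,p_1,\dots,p_r$.*

*Proof.* The value (11) is $+\infty$ exactly when $\xi^I\in A_{I,J}$. By Proposition 4, Step 1 therefore identifies $A_{I,J}$ correctly, and the proof of Corollary 1 justifies Step 2. The set $E_0$ is closed, and it contains every number larger than one of its elements. So it has one of the three stated forms. In the third case $t^*$ is the optimal value and is attained. By induction, each $E_k$ is nonempty and $(\bar x_1,\dots,\bar x_k)$ extends to an optimal solution.

There are at most $n+1$ runs of the procedure, each starting with $m+1$ sets given by one inequality apiece. A block of $p$ variables turns a list of $q$ sets into a list of at most $q^{p+1}$ sets, at the cost of at most $2^{p+1}q^{p+1}$ convex programs. It multiplies the number of inequalities in a system by at most $p+1$, and the same bound holds for (11) because $|I|+|J|\le p+1$. Multiplying over the blocks gives both estimates. //

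*Remark 6.* Neither of the recession conditions (A), (B) of [14] is required. However, Proposition 6 counts only convex programs, assumed to be solved exactly. The expressions in Step 2 may be very long, and no polynomial bound on the running time is asserted. For a plain conjunction of constraints without quantifiers, the count does not improve on the enumeration of active sets in [15].

## 5. EXAMPLE

Let us minimize $x_1+2x_2$ over those $x\in R^2_+$ with the following property. For every disturbance $u$ with $|u|<1$, there is a response $y\in[-1,1]$ such that $(x_1+u,x_2,y)$ lies outside the two open balls of radius $\sqrt3$ centred at $\pm(1,0,1)$. The restriction on $u$ enters (1) as the alternative "$u^2-1\ge0$ or ...".

Put $\xi=x_1+u$. To eliminate $y$, consider in the space of $(\xi,x_2,y)$ the halfspace $G_1=\{y<-1\}$, the lower ball $G_2$, the upper ball $G_3$, and the halfspace $G_4=\{y>1\}$. For $p=1$, a minimal certificate is a path from $H_0$ to $H_1$. Only consecutive sets $G_i$ meet, and the balls are bounded. So the only path contributing to (4) is

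$$H_0,\ G_1,\ G_2,\ G_3,\ G_4,\ H_1.$$

Its first and last edges give the whole plane. Since $\pi(G_1\cap G_2)=\pi(G_2)$ and $\pi(G_3\cap G_4)=\pi(G_3)$, formula (4) reduces to $\pi(G_2\cap G_3)$. Now

$$G_2\cap G_3=\{\xi^2+x_2^2+y^2+2|\xi+y|<1\}.$$

On this set $|\xi|,|y|<1$, whence $\xi^2-y^2\le2|\xi+y|$ and so $2\xi^2+x_2^2<1$. Conversely, when the last inequality holds we may take $y=-\xi$. A response therefore exists exactly when $2\xi^2+x_2^2\ge1$. Eliminating $u$ gives

$$F=\{x\in R^2_+:\ 2\max(x_1-1,0)^2+x_2^2\ge1\},$$

$$\overline{\mathrm{co}}\,F=\mathrm{co}\{(0,1),\ (1+1/\sqrt2,\,0)\}+R^2_+.$$

The optimal solution is the vertex $(1+1/\sqrt2,\,0)$.
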